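\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Rot}{Rot}

\title{The Size of the Discontinuity in\\Homeomorphic Auto-Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An encoder that is a homeomorphism on a topologically non-trivial data manifold cannot be continuous on the whole data space. We determine how much discontinuity is needed. For every closed connected $d$-dimensional submanifold of $\R^n$ with $n\ge d+2$, we consider the least Hausdorff measure of the discontinuity set among encoders that are continuous within distance $\tau$ of the data. As $\tau\to0$, it is asymptotic to the area of an $(n-d-1)$-sphere of radius $\tau$ times the least area of a cut of the manifold. We add a sharp bound valid for all topological embeddings and all $\tau$, and characterise the jump sizes that can be avoided simultaneously in each codimension. For $SO(3)$, the least possible largest jump is exactly $120^\circ$, and for rotation matrices the least measure is $(16\pi^4+o(1))\tau^5$.
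\end{abstract}

\section{Introduction}

Poses and joint angles range over manifolds that are known in advance. A faithful representation of such data uses that manifold as its latent space, with an encoder that is a homeomorphism on the data \citep{falorsi}. The encoder is also evaluated away from the data, however, and \citet{dehaan} proved that it must be discontinuous somewhere if the manifold has a non-trivial homotopy group.

Their theorem provides one point of discontinuity, with a jump of unknown size. To compare architectures we need to know how large the set of such points must be, and how far the code must jump there. Related work in machine learning concerns continuous representations of rotations \citep{zhou} and the errors that continuous networks are forced to make \citep{xiang,kvalheim}. Here the encoder is exact on the data and arbitrary elsewhere.

Classical results give a first answer. Suppose that the first non-trivial homotopy group is $\pi_k$ and that the data space is $\R^n$. There are retractions onto the manifold that are continuous outside a set of dimension $m=n-k-1$ \citep{eilenberg,borsuk,hardt}. Conversely, a set that links a $k$-sphere at distance $\tau$ has $m$-dimensional measure at least a constant times $\tau^m$ \citep{gehring}. The best constant is known for curves and for cycles with non-zero linking number \citep{gage,bombieri,gromov}; see \citet{cantarella} for the history. These bounds only see one sphere in the manifold. We show that for a $d$-dimensional manifold the true order is $\tau^{n-d-1}$, which is larger whenever $k<d$, and we find the exact constant (Theorem~\ref{thm:main}). We also prove a bound with an optimal universal constant for the topological embeddings considered by de Haan and Falorsi (Theorem~\ref{thm:universal}).

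The largest jump of a function that cannot be continuous has been studied for odd functions and for injective functions \citep{dubins,adams23,adams25}. We treat the jumps of an encoder separately in each codimension and characterise the combinations that can be avoided (Theorem~\ref{thm:jumps}). The codimensions interact: reducing the jumps in codimension two can force jumps in codimension one. Theorem~\ref{thm:tradeoff} expresses this as an inequality that is sharp on every closed Riemannian manifold with non-trivial fundamental group.

\section{The encoder is discontinuous on a large set}

Let $\M$ be a connected manifold of dimension $d$, and let $i:\M\hookrightarrow\X:=\R^n$ be a topological embedding with image $\X'$. An \emph{encoder} is any function $\psi:\X\to\M$ whose restriction to $\X'$ is a homeomorphism. We identify $\X'$ with $\M$ through this restriction, or through $i$ when we construct an encoder. Let $D(\psi)$ be the set of points where $\psi$ is discontinuous, and call $\dist(\X',D(\psi))$ the \emph{margin} of $\psi$. We consider encoders with positive margin. This excludes, for example, those that are constant off the data.

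Assume that some homotopy group of $\M$ is non-trivial, and let $\pi_k(\M)$ be the first. By the Hurewicz theorem $k\le\min(d,n-1)$. Put $m:=n-k-1$ and
\[
A(\tau):=\inf\{\HH^m(D(\psi)) : \psi \text{ is an encoder with margin at least }\tau\},
\]
where $\HH^m$ is Hausdorff measure. For $j\ge1$ let $\sigma_j$ be the area of the unit sphere $S^j$, and put $\sigma_0:=1$.

If $\X'$ is a smooth closed submanifold, a \emph{cut} is a compact $(d-k)$-rectifiable set $E\subseteq\X'$ such that the inclusion $\X'\setminus E\to\X'$ is null-homotopic. Let $\cut(\X')$ be the infimum of $\HH^{d-k}(E)$ over all cuts. It depends only on the induced Riemannian metric.

\begin{thm}\label{thm:main}
Let $\X'$ be a smooth closed submanifold with $q:=n-d-1\ge1$. Then $0<\cut(\X')<\infty$ and
\[
\lim_{\tau\to0}\frac{A(\tau)}{\tau^{q}}=\sigma_{q}\,\cut(\X').
\]
\end{thm}

\begin{thm}\label{thm:universal}
For every topological embedding and every $\tau>0$ we have $A(\tau)\ge\sigma_m\tau^m$. Equality holds for all small $\tau$ if $\X'$ is a smoothly embedded sphere of codimension at least two.
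\end{thm}

This section proves the lower bounds, and Section~\ref{sec:existence} constructs the matching encoders.

A Borel set is \emph{$j$-rectifiable} if countably many Lipschitz images of $\R^j$ cover $\HH^j$-almost all of it. We use the following facts \citep{federer,mattila}. A Borel set of finite $\HH^m$-measure is the disjoint union of a rectifiable set $R$ and a purely unrectifiable set $P$. The set $R$ has $m$-dimensional density one at almost all of its points. By the Besicovitch--Federer theorem, the orthogonal projection of $P$ to almost every $m$-plane is a null set. We also use the coarea and product formulas for rectifiable sets \citep[3.2.22--23]{federer}. In particular, almost all fibres of a Lipschitz map from a $j$-rectifiable set to $\R^l$, $l\le j$, are $(j-l)$-rectifiable, and their measures integrate to the integral of the Jacobian.

\subsection{Reduction to closed rectifiable sets}

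The set $D(\psi)$ need be neither closed nor rectifiable. We remove these two difficulties in turn.

\begin{lem}\label{lem:closed}
If $\psi$ has margin at least $\tau>0$, there are a closed set $D\subseteq D(\psi)$ and a continuous retraction $g:\X\setminus D\to\X'$.
\end{lem}
\begin{proof}
Manifolds are absolute neighbourhood retracts, so there is a retraction $g_0:O\to\X'$ of an open set $O\subseteq\X$. Using open balls, put
\[
\delta(x):=\sup\{s\in[0,1]:\conv\psi(B(x,s))\subseteq O\}.
\]
This function is $1$-Lipschitz and is positive wherever $\psi$ is continuous. Let $D:=\{\delta=0\}$. Choose a locally finite partition of unity $(\varphi_\alpha)$ on $\X\setminus D$ with $\varphi_\alpha$ supported in a ball $B(x_\alpha,\delta(x_\alpha)/2)$. If $\varphi_\alpha(x)>0$, then $|x-x_\alpha|<\delta(x)$. Let $\chi:\X\to[0,1]$ be continuous, equal to $1$ on $\X'$ and to $0$ at distance at least $\tau/2$ from $\X'$. The map
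\[
x\mapsto\chi(x)\psi(x)+(1-\chi(x))\sum_\alpha\varphi_\alpha(x)\psi(x_\alpha)
\]
is continuous on $\X\setminus D$, fixes $\X'$ and takes values in $O$. Compose it with $g_0$.
\end{proof}

The next lemma is an averaging argument in the manner of \citet{ff}. In Lemmas~\ref{lem:grid}, \ref{lem:tame}, \ref{lem:flow} and~\ref{lem:link}, $k\ge0$ and $m\ge1$ may be any integers with $k+m+1=n$. We write $\Delta^*$ for the closed dual block of a simplex $\Delta$ in the barycentric subdivision. It has dimension $n-\dim\Delta$.

\begin{lem}\label{lem:grid}
Let $\Omega\subseteq\X$ be open and $s>0$. Put $w(x):=\min(s,\dist(x,\X\setminus\Omega))$ and $w_\Delta:=\max_\Delta w$. Let $S=R\cup P$, where $R,P$ are Borel sets of finite $\HH^m$-measure and $P$ is purely unrectifiable. Then $\Omega$ has a locally finite triangulation by affine simplices of diameter at most $s$, whose $k$-skeleton misses $S$ and whose $(k+1)$-simplices satisfy
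\[
\HH^m(\Delta^*)\le Cw_\Delta^m,\qquad \sum_{\Delta\cap S\ne\emptyset}w_\Delta^m\le C\,\HH^m(R).
\]
Here $C$ depends only on $n$.
\end{lem}
\begin{proof}
Start from a Whitney triangulation: decompose $\Omega$ into the maximal dyadic cubes $Q$ with $\diam Q\le\min_Q w/10$, and triangulate their faces compatibly by coning in order of increasing dimension. The simplices have diameter comparable to $w$, and the vertex stars have finitely many shapes up to similarity. Move each vertex $v$ independently to a uniformly random point of $B(v,cw(v))$. If $c=c(n)$ is small, the piecewise affine displacement, extended by zero outside $\Omega$, is $\frac12$-Lipschitz. We therefore still have a triangulation of $\Omega$, with the required bounds on diameters and dual blocks. Each $w_\Delta$ changes by a bounded factor, so we may use its initial value.

Fix a $j$-simplex $\Delta$. Its point with given barycentric coordinates has probability density at most $Cw_\Delta^{-n}$, as we see by conditioning on all vertices but one of largest weight. For $\rho\le w_\Delta$, a fixed set of $C(w_\Delta/\rho)^j$ coordinate vectors gives a $\rho$-net of $\Delta$. So $\Delta$ meets a given ball of radius $\rho$ with probability at most $C(\rho/w_\Delta)^{n-j}$. Covering a Borel set $T$ by small balls gives
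\[
\Pr(\Delta\cap T\ne\emptyset)\le Cw_\Delta^{j-n}\,\HH^{n-j}(T\cap U_\Delta),
\]
where $U_\Delta$ is the union of the possible positions of $\Delta$. These sets have bounded overlap. For $j\le k$ we have $\HH^{n-j}(S)=0$, so $S$ almost surely misses the $k$-skeleton. For $j=k+1$ we find that $\sum_{\Delta\cap R\neq\emptyset}w_\Delta^m$ has expectation at most $C\HH^m(R)$. Finally, the affine hull of a $(k+1)$-simplex is a random $(n-m)$-plane with an absolutely continuous law. By the Besicovitch--Federer theorem it almost surely misses $P$. Hence some outcome has all the stated properties.
\end{proof}

\begin{lem}\label{lem:tame}
Let $D\subseteq\X$ be closed with $\HH^m(D)<\infty$, and let $\eps>0$. There is a closed $m$-rectifiable set $D'$ in the closed $\eps$-neighbourhood of $D$, with $\HH^m(D')\le\HH^m(D)+\eps$, that has the following property. If a map stays at distance more than $\eps$ from $D$ and is null-homotopic in $\X\setminus D'$, then it is null-homotopic in $\X\setminus D$.
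\end{lem}
\begin{proof}
Split $D=R\cup P$ into its rectifiable and purely unrectifiable parts. Choose a compact $R_0\subseteq R$ with $C^2\HH^m(R\setminus R_0)\le\eps$. Apply Lemma~\ref{lem:grid} with $\Omega=\X\setminus R_0$, $s=\eps$ and $S=(R\setminus R_0)\cup P$. The simplices that miss $D$ form a subcomplex $L$. Let $L^*$ be the union of the dual blocks of all other simplices, and put $D':=R_0\cup L^*$. The set $L^*$ is closed in $\Omega$, consists of countably many simplices of dimension at most $m$, and has $\HH^m(L^*)\le\eps$.

Each simplex of the barycentric subdivision is the join of a face in $L$ and a face in $L^*$, either of which may be empty. Sliding along the join lines maps $\X\setminus D'$ continuously to $L\subseteq\X\setminus D$ and moves points by at most $\eps$. Apply this map to the null-homotopy. The result starts at a map that is joined to the original one by a straight-line homotopy avoiding $D$.
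\end{proof}

\subsection{From discontinuities to cuts}

In this subsection $\X'$ is as in Theorem~\ref{thm:main}. Note that $m-q=d-k$. A point $y\notin\X'$ close to $\X'$ can be written $y=p+\rho\nu$, where $p=p(y)$ is the nearest point of $\X'$, $\rho=\rho(y)$ is the distance to it, and $\nu=\nu(y)$ is a unit normal. We contract $\X'$ along random paths and discard the points whose path hits a given set.

\begin{lem}\label{lem:slice}
For every $\eta>0$ there is $\tau_0>0$ such that the following holds for $0<\tau<\tau_0$. Let $D$ be a closed $m$-rectifiable set of finite measure with $\dist(D,\X')\ge\tau$. Then there is a compact $(d-k)$-rectifiable set $E\subseteq\X'$ such that $\X'\setminus E\to\X\setminus D$ is null-homotopic and
\[
\HH^{d-k}(E)\le(1+\eta)\,\frac{\HH^m(D)}{\sigma_q\tau^q}.
\]
\end{lem}
\begin{proof}
Fix a small $\eps>0$, less than half the radius of a tubular neighbourhood. Constants $C$ depend only on $\X'$, and constants $C_\eps$ also on $\eps$. Let $N_p$ be the orthogonal projection to the normal space at $p$. Choose $v$ uniformly in the ball $B_\eps\subset\R^n$ and, independently, $z$ uniformly in the unit ball. Join each $p\in\X'$ to $z$ by the two segments
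\[
[p,\;p+N_pv]\qquad\text{and}\qquad[p+N_pv,\;z].
\]
Let $E_1$ and $E_2$ be the sets of $p$ for which the first, respectively the second, segment meets $D$. Then $E:=E_1\cup E_2$ is compact, and the paths contract $\X'\setminus E$ in $\X\setminus D$. We bound the mean size of $E$.

\emph{The second segment.} Consider
\[
\Phi(p,\lambda,v,z):=(1-\lambda)(p+N_pv)+\lambda z,\qquad 0\le\lambda\le1.
\]
For $\lambda>0$ its derivative in $z$ is onto. For $\lambda=0$, varying $v$ gives all normal directions, and the derivative in $p$ differs from the inclusion of the tangent space by $O(\eps)$. So for small $\eps$ the map $\Phi$ is a submersion near its compact domain. Cover that domain by finitely many bi-Lipschitz charts in which $\Phi$ is a linear projection. This shows that $\Phi^{-1}(D)$ is rectifiable of dimension $m+d+1+n=2n+d-k$, with measure at most $C_\eps\HH^m(D)$. The set $E_2$ is the projection to $\X'$ of the slice of $\Phi^{-1}(D)$ over $(v,z)$. By the coarea formula, $E_2$ is almost surely rectifiable and
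\begin{equation}\label{eq:far}
\mathbb E\,\HH^{d-k}(E_2)\le C_\eps\HH^m(D).
\end{equation}

\emph{The first segment.} Only $D_1:=D\cap\{\rho\le\eps\}$ matters. Partition $\X'$ into finitely many Borel pieces, each having a smooth orthonormal tangent frame $e(p):\R^d\to T_p\X'$ near its closure. We apply the coarea formula over each piece and sum. Let $B^+:=\{(u,\lambda)\in\R^d\times(0,\infty):|u|^2+\lambda^2\le\eps^2\}$ and
\[
\Gamma:D_1\times B^+\to B_\eps,\qquad \Gamma(y,u,\lambda):=e(p(y))u+\lambda\nu(y).
\]
If the first segment from $p$ contains $y\in D$, then $p=p(y)$ and $N_pv$ is a positive multiple of $\nu(y)$. So $E_1$ lies in the image of $\Gamma^{-1}(v)$ under $(y,u,\lambda)\mapsto p(y)$, which is locally $(1+C\eps)$-Lipschitz.

Put $V:=T_p\X'\oplus\R\nu$, so that $\dim V^\perp=q$. The derivative of $\Gamma$ in $(u,\lambda)$ is an isometry onto $V$. The derivative of $\nu$ is $\Hess\rho$. It is multiplication by $1/\rho\le1/\tau$ on $V^\perp$, and it maps $V$ to itself with norm at most $C$. Hence the derivative of $\Gamma$ in $y$ has $V$-component of norm at most $C\eps$, and $V^\perp$-component of norm at most $\lambda/\tau+C\eps$. By Hadamard's inequality for the rows, the Jacobian of $\Gamma$ is at most
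\[
(1+C\eps)^{d+1}(\lambda/\tau+C\eps)^q .
\]
Polar coordinates in the second factor of $\R^d\times\R^{q+1}$ give $\sigma_q\int_{B^+}\lambda^q\,du\,d\lambda=\operatorname{vol}B_\eps$. By the coarea formula, $E_1$ is almost surely rectifiable and, for $\tau\le1$,
\begin{equation}\label{eq:near}
\mathbb E\,\HH^{d-k}(E_1)\le(1+C\eps)(1+C_\eps\tau)\,\frac{\HH^m(D)}{\sigma_q\tau^q}.
\end{equation}
Add \eqref{eq:far} and \eqref{eq:near}. Since $q\ge1$, choosing first $\eps$ and then $\tau_0$ small gives the stated bound in expectation, and hence for some $(v,z)$ at which $E$ is rectifiable.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\eta>0$ and $\tau<\tau_0$. Let $\psi$ have margin at least $\tau$ and $\HH^m(D(\psi))<\infty$. Take $D$ and $g$ from Lemma~\ref{lem:closed}, and $D'$ from Lemma~\ref{lem:tame} with $\eps<\tau$. Apply Lemma~\ref{lem:slice} to $D'$ at distance $\tau-\eps$. Then $\X'\setminus E$ is null-homotopic in $\X\setminus D'$, hence in $\X\setminus D$, and hence in $\X'$ after applying $g$. Thus $E$ is a cut, and
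\[
\cut(\X')\le(1+\eta)\,\frac{\HH^m(D(\psi))+\eps}{\sigma_q(\tau-\eps)^q}.
\]
Letting $\eps\to0$ gives $(1+\eta)A(\tau)\ge\sigma_q\tau^q\cut(\X')$.
\end{proof}

\subsection{A bound for every embedding}

Theorem~\ref{thm:universal} needs Gehring's inequality with its best constant, for arbitrary closed sets and without a linking number. For a finite measure $\mu$ on $\X$ and $t>0$, put
\[
F_\mu(x,t):=\frac1{\sigma_m}\int\Big(\frac{2t}{t^2+|x-y|^2}\Big)^m d\mu(y).
\]
This is the integral behind the conformal volume of \citet{liyau}. Conformal volume was applied to links by \citet[\S8]{gromov}. We combine it with a Morse index argument in the manner of \citet{af}. Differentiating the kernel gives
\begin{equation}\label{eq:harnack}
t|\nabla_xF_\mu|\le mF_\mu,\qquad t|\partial_tF_\mu|\le mF_\mu.
\end{equation}
In the next two lemmas $K$ is a finite simplicial complex of dimension at most $k$.

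\begin{lem}\label{lem:flow}
Let $\mu(\X)<c\,\sigma_m$ and $0<t_0<1$. A piecewise linear map $f:K\to\X$ at distance at least $1$ from the support of $\mu$ is null-homotopic in $\{x:F_\mu(x,t_0)<c\}$.
\end{lem}
\begin{proof}
Write $F=F_\mu$ and $\theta=\mu(\X)/\sigma_m$, and fix $\delta>0$ with $\theta+3\delta<c$. We have $F\le\theta$ on $f(K)\times(0,\infty)$ and on $\{t=2\}$. Raising $f$ from height $t_0$ to height $2$ and coning it off there gives a piecewise linear null-homotopy $h$ of $(f,t_0)$ in $\{t\ge t_0\}$, with $F\circ h\le\theta$. We shall push $h$ down to height $t_0$.

Give the upper half-space the hyperbolic metric $\gamma=(|dx|^2+dt^2)/t^2$. The Busemann functions $\beta=-\log t$ and $\beta=\log((t^2+|x-y|^2)/(2t))$ satisfy $|d\beta|=1$ and $\Hess\beta=\gamma-d\beta^2$. Therefore
\[
\Hess e^{\alpha\beta}=\alpha e^{\alpha\beta}\big(\gamma+(\alpha-1)\,d\beta^2\big).
\]
For $\alpha>0$ this is positive definite. For $\alpha=-m$ its trace on any $(m+1)$-plane is non-positive. So, for every $\alpha>0$, the hyperbolic Hessian of
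\[
G:=F-\delta(t_0/t)^{1/2}-\delta(t_0/t)^{\alpha}
\]
has negative trace on every $(m+1)$-plane. By \eqref{eq:harnack},
\[
t\,\partial_tG\ge-mF+\tfrac12\delta(t_0/t)^{1/2}+\alpha\delta(t_0/t)^\alpha .
\]
On $\{t\ge t_0\}$ the function $F$ is bounded, and $t^{1/2}F$ tends to zero at infinity, by $F\le\theta(2/t)^m$ and dominated convergence. Fix $\alpha$ so large that $\partial_tG>0$ at height $t_0$. The set $\{t\ge t_0,\ \partial_tG\le0\}$ is then a compact subset of $\{t>t_0\}$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in $\{t>t_0\}$ and equal to $1$ on an open neighbourhood $U$ of that set.

Take a cylinder $Q=\{|x|\le T,\ t_0\le t\le T\}$ that contains the support of $\chi$ and the image of $h$, away from its top and side. Add a small generic linear function to $G$. On $Q$, the critical points of $G$ are now non-degenerate, the trace condition still holds, $F-3\delta<G<F$, and $\partial_tG>0$ outside $U$. By the trace condition, the Hessian at each critical point has at most $m$ positive eigenvalues.

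Consider the flow of $-\chi\nabla G-(1-\chi)\partial_t$. It strictly decreases $G$ away from the critical points. A trajectory in $Q$ either reaches the bottom of $Q$, transversally, or stays in $Q$ and converges to a critical point. The trajectories of the second kind fill finitely many stable manifolds of dimension at most $m$. The domain of $h$ has dimension at most $k+1$, and $m+k+1<n+1$. So almost every translate of $h$ misses these manifolds.

Choose such a translate by a small vector with positive $t$-component, so that $G<\theta$ on it, and let it flow to the bottom. By transversality the result is continuous. It is a null-homotopy of a small translate of $f$, along which $F(\cdot,t_0)<\theta+3\delta<c$. The translation from $f$ also stays in $\{F(\cdot,t_0)<c\}$.
\end{proof}

\begin{lem}\label{lem:link}
Let $D\subseteq\X$ be closed with $\HH^m(D)<\sigma_m\tau^m$. Every continuous $f:K\to\X$ at distance at least $\tau>0$ from $D$ is null-homotopic in $\X\setminus D$. This also holds for $m=0$.
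\end{lem}
\begin{proof}
If $m=0$ then $D$ is empty, so let $m\ge1$. After approximating $f$ and rescaling, we may assume that $f$ is piecewise linear, $\dist(f(K),D)>1$ and $\HH^m(D)<c\,\sigma_m$ for some $c<1$. Fix $c'\in(c,1)$ and $a\in(0,1)$ with $c'e^{-ma}>c$.

Split $D=R\cup P$ as before and put $\mu_0:=\HH^m|_R$. At a point $y$ where $R$ has density one, integration over the level sets of the kernel and Fatou's lemma give
\[
\liminf_{t\to0}F_{\mu_0}(y,t)\ge\frac1{\sigma_m}\int_{\R^m}\Big(\frac2{1+|z|^2}\Big)^mdz=1.
\]
The last equality is stereographic projection. Hence $R_t:=\{y\in R:F_{\mu_0}(y,t)\le c'\}$ satisfies $\HH^m(R_t)\to0$ as $t\to0$.

Apply Lemma~\ref{lem:grid} with $\Omega=\X$, $s=at$ and $S=R_t\cup P$. At most $C\HH^m(R_t)/(at)^m$ of the $(k+1)$-simplices meet $S$. In each of them choose a point of $S$ and place an atom of mass $\sigma_mt^m$ there. Let $\mu$ be the sum of $\mu_0$ and these atoms, and fix $t<1$ so small that $\mu(\X)<c\,\sigma_m$. Lemma~\ref{lem:flow} gives a null-homotopy $h$ of $f$ in $\{F_\mu(\cdot,t)<c\}$. Regard $h$ as a map on the cone over $K$, and let $h'$ be a simplicial approximation. Then $h'$ maps to the $(k+1)$-skeleton, and for each $z$ the points $x=h(z)$ and $y=h'(z)$ lie in a common $n$-simplex.

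If $y\in R\setminus R_t$, then \eqref{eq:harnack} gives $F_\mu(x,t)\ge c'e^{-ma}>c$. If $y\in S$, the common simplex contains an atom, within distance $t$ of $x$, so $F_\mu(x,t)\ge1$. Both are impossible. Thus $h'$ avoids $D$. So does the straight-line homotopy from $f$ to $h'|_K$, because $at<1$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:universal}]
Let $\psi$ have margin at least $\tau$, and take $D$ and $g$ from Lemma~\ref{lem:closed}. A map $S^k\to\X'$ that is not null-homotopic in $\X'$ is not null-homotopic in $\X\setminus D$ either, because $g$ is a retraction. By Lemma~\ref{lem:link}, $\HH^m(D(\psi))\ge\HH^m(D)\ge\sigma_m\tau^m$.
\end{proof}

\section{Existence of asymptotically optimal encoders}\label{sec:existence}

The universal construction of \citet{dehaan} uses the nearest-point projection everywhere. We use it only within the margin, and then contract along a cut.

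\begin{lem}\label{lem:upper}
Let $\X'$ be as in Theorem~\ref{thm:main}. There are $C,\tau_1>0$ such that, for every cut $E$ and every $0<\tau<\tau_1$, some encoder is continuous outside the set
\[
T_E:=\{y:\rho(y)=\tau,\ p(y)\in E\},
\]
and $\HH^m(T_E)\le(1+C\tau)\,\sigma_q\tau^q\,\HH^{d-k}(E)$.
\end{lem}
\begin{proof}
Let $2\tau_1$ be less than the radius of a tubular neighbourhood. Let $H:(\X'\setminus E)\times[0,1]\to\X'$ be a homotopy from the inclusion to a constant $p_0$, and put $\delta(p):=\min(\tau,\dist(p,E))$. Define
\[
\psi(y):=\begin{cases}
p&\text{if }\rho\le\tau,\\
H\big(p,(\rho-\tau)/\delta(p)\big)&\text{if }\tau<\rho<\tau+\delta(p),\\
p_0&\text{otherwise.}
\end{cases}
\]
Over $\X'\setminus E$ the three formulas fit together continuously. Near a point with $p\in E$ and $\rho\neq\tau$, only the first or only the last formula is used. So $\psi$ is continuous outside $T_E$.

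A local orthonormal normal frame $e^\perp(p)$ parametrises $T_E$ by $(p,u)\mapsto p+e^\perp(p)u$, where $p\in E$ and $u$ lies on the $q$-sphere of radius $\tau$. This map is locally $(1+O(\tau))$-Lipschitz. Partition $\X'$ into finitely many Borel pieces with such frames and apply the product formula.
\end{proof}

\begin{proof}[End of the proofs of Theorems~\ref{thm:main} and~\ref{thm:universal}]
Lemma~\ref{lem:upper} gives $A(\tau)\le(1+C\tau)\sigma_q\tau^q\cut(\X')$, which is the required upper bound. Together with $A(\tau)\ge\sigma_m\tau^m$, it shows that $\cut(\X')>0$. In a smooth triangulation of $\X'$, the complement of the dual $(d-k)$-skeleton deformation retracts onto the $(k-1)$-skeleton. The latter is null-homotopic because $\X'$ is $(k-1)$-connected. So this dual skeleton is a cut, and $\cut(\X')<\infty$. If $\X'$ is a sphere, then $m=q$ and a single point is a cut. In that case $T_E$ is a round $m$-sphere of radius $\tau$, so $A(\tau)=\sigma_m\tau^m$.
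\end{proof}

\section{Constraints on the jumps of an encoder}

Now let $\M$ be a closed connected Riemannian manifold with a fixed triangulation. The embedding is again only topological. The \emph{jump} of $\psi$ at $x$ is
\[
\omega(x):=\lim_{\eps\to0}\diam\psi(B(x,\eps)),
\]
measured in the metric of $\M$. The sets $D_r:=\{\omega\ge r\}$ are closed. Given $1\le b\le n$ and thresholds $\rr=(r_1,\dots,r_b)$ with $0<r_1\le\dots\le r_b$, we ask whether one encoder can have $\HH^{n-j}(D_{r_j})=0$ for every $j$.

\subsection{A necessary and sufficient condition}

An \emph{extension} of $\M$ is a finite relative CW complex $(W,\M)$ with cells of dimensions $1,\dots,b$. Define \emph{shadows} in $\M$ by induction. For $p\in\M$ put $\sh(p):=\{p\}$. The shadow $\sh(e)$ of an open cell, and of each of its points, is the union of the shadows of the points in the image of its attaching map.

Call $\rr$ \emph{feasible} if the $(b-1)$-skeleton of $\M$ is null-homotopic in some extension in which every $j$-cell has a shadow of diameter less than $r_j$. This condition does not involve the embedding. Extensions play the role that Vietoris--Rips complexes play in \citet{adams23}, with a separate scale for each dimension.

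\begin{lem}\label{lem:to-ext}
Let $\psi$ have margin $\tau>0$, and let $\HH^{n-j}(D_{r_j})=0$ for $1\le j<b$. If the $(b-1)$-skeleton $K$ of $\M$ is null-homotopic in $\X\setminus D_{r_b}$, then $\rr$ is feasible.
\end{lem}
\begin{proof}
For $j<b$, the projection of $D_{r_j}$ to each coordinate $(n-j)$-plane is a null set. After a generic choice of origin, $D_{r_j}$ therefore misses the $j$-faces of all dyadic cubes of all sizes. Push the null-homotopy into the $b$-skeleton of a fine dyadic grid, moving points only within their cubes. This gives a map $h$ from the cone over $K$ to a finite cubical complex $L$ of dimension at most $b$ that misses $D_{r_b}$.

Refine the cell structure of $L$ for $j=b,b-1,\dots,1$ in turn. The current $j$-skeleton is compact and misses $D_{r_j}$. By the Lebesgue number lemma we can subdivide it dyadically until each of its closed cubes $Q$ has $\diam\psi(Q)<r_j$. The open cells of higher dimension are left unchanged. We obtain a CW structure on $L$ in which this inequality holds for every closed $j$-cell and every $j\ge1$.

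Let $L_0$ consist of the vertices and of the closed cells contained in the open $\tau$-neighbourhood of $\X'$. Then $\psi|_{L_0}$ is continuous, and $h(K)\subseteq L_0$ if the initial grid was fine enough. Attach $L$ to $\M$ along $\psi|_{L_0}$ to obtain an extension $W$. By induction on the dimension, the shadow of the cell coming from $Q$ lies in $\psi(Q)$. The map $h$ gives a null-homotopy of $\psi\circ h|_K$ in $W$. Applying $\psi$ to the straight-line homotopy shows that $\psi\circ h|_K$ is homotopic to the inclusion of $K$.
\end{proof}

\begin{lem}\label{lem:from-ext}
Let the $(b-1)$-skeleton of $\M$ be null-homotopic in an extension $W$. There is an encoder with positive margin that is continuous outside finitely many smooth submanifolds of $\X$, possibly empty. For each cell $e$ of $W$ there is one submanifold $Z_e$ of codimension $\dim e$, on which $\omega\le\diam\sh(e)$. All the others have codimension greater than $b$.
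\end{lem}
\begin{proof}
Attach the cone over $\M$ to $W$ along its base and along the cone over the $(b-1)$-skeleton, using the null-homotopy. This adds only cells of dimension greater than $b$, and we define their shadows by the same rule. In the enlarged complex, still called $W$, there is a homotopy $H$ from the inclusion of $\M$ to a constant $p_0\in\M$. Let $g_0:O\to\M$ be a neighbourhood retraction. Let $\chi:\X\to[0,1]$ be continuous, equal to $0$ near $\X'$ and to $1$ outside a compact subset of $O$. Then $\Psi(x):=H(g_0(x),\chi(x))$, extended by $p_0$, is continuous on $U:=\X$.

We remove the cells one at a time, always taking a remaining cell $e$ of largest dimension $j$. Identify $e$ with $\R^j$. On $\Psi^{-1}(e)$ replace $\Psi$ by $\Psi+\zeta(\Psi)(\Psi_1-\Psi)$, where $\Psi_1$ is smooth with $|\Psi_1-\Psi|<1$, and $0\le\zeta\le1$ is a compactly supported cutoff equal to $1$ on $B(0,3)$. The new map is continuous on $U$ and smooth on the preimage of $B(0,1)$. By Sard's theorem it has a regular value $z$ in that ball. The set $Z_e:=\Psi^{-1}(z)$ is a submanifold of codimension $j$ and is closed in $U$. Define $\psi$ on $Z_e$ to be any point of $\sh(e)$. Replace $U$ by $U\setminus Z_e$, and compose $\Psi$ with the radial retraction of the punctured cell onto its boundary.

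When no cells remain, $U$ is open and $\Psi:U\to\M$ is continuous. Put $\psi:=\Psi$ on $U$. Near $\X'$ we still have $\psi=g_0$. The set $\sh(\Psi(x))$ never grows during the construction. So on the open neighbourhood $\Psi^{-1}(e)$ of $Z_e$, taken at the stage when $e$ is removed, all final values of $\psi$ lie in $\sh(e)$.
\end{proof}

\begin{thm}\label{thm:jumps}
If $\rr$ is feasible, there is an encoder with positive margin for which each $D_{r_j}$ lies in finitely many smooth submanifolds of dimension less than $n-j$. If $\rr$ is not feasible, every encoder with margin $\tau>0$ and with $\HH^{n-j}(D_{r_j})=0$ for $1\le j<b$ satisfies
\[
\HH^{n-b}(D_{r_b})\ge\sigma_{n-b}\,\tau^{n-b}.
\]
\end{thm}
\begin{proof}
In the first case use Lemma~\ref{lem:from-ext}. If $\dim e\le j$, then $\omega<r_j$ on $Z_e$, so $D_{r_j}$ lies in the submanifolds of codimension greater than $j$. In the second case, Lemma~\ref{lem:to-ext} shows that the $(b-1)$-skeleton is not null-homotopic in $\X\setminus D_{r_b}$. Apply Lemma~\ref{lem:link} with $k=b-1$.
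\end{proof}

\subsection{The trade-off between codimensions one and two}

Define the \emph{jump in codimension $j$} by
\[
J_j(\psi):=\inf\{r>0:\HH^{n-j}(D_r)=0\},
\]
so that $J_1\le J_2$. Suppose that $\pi_1(\M)\ne1$, and let $\ell$ be the least number such that the loops of length at most $\ell$ normally generate $\pi_1(\M)$. The minimum exists and is positive, because each free homotopy class has a shortest loop and only finitely many classes have one below any given length. The constant $\ell/3$ below is familiar from filling radii and Rips complexes \citep{gromov,virk}, and our lower bound adapts that argument to two scales.

\begin{thm}\label{thm:tradeoff}
A pair $(r_1,r_2)$ with $r_1+2r_2\le\ell$ is not feasible. Every encoder with positive margin satisfies
\[
J_1+2J_2\ge\ell .
\]
For every odd $N\ge3$, and for $N=\infty$, equality is attained with $J_1=\ell/N$. In particular, the least value of $J_2$ is $\ell/3$, and its least value subject to $J_1=0$ is $\ell/2$.
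\end{thm}
\begin{proof}
Suppose that an extension $W$ makes such a pair feasible. Retract its $1$-skeleton to $\M$ by sending each $1$-cell to a shortest geodesic between its endpoints, which has length less than $r_1$. Since $\pi_1(\M)$ maps trivially to $\pi_1(W)$, it is normally generated by the images of the attaching loops of the $2$-cells. The image loop of a cell $e$ stays within $r_1/2$ of $\sh(e)$. It therefore lies in a ball of radius less than $r_2+r_1/2\le\ell/2$. Subdivide the loop finely and join the division points to the centre by shortest geodesics. Up to free homotopy, this writes it as a product of loops of length less than $\ell$. So finitely many such loops normally generate $\pi_1(\M)$, contrary to the definition of $\ell$.

If $J_1+2J_2<\ell$, choose $r_1\le r_2$ with $r_j>J_j$ and $r_1+2r_2\le\ell$. This contradicts Theorem~\ref{thm:jumps}.

For equality, take finitely many normally generating loops of length at most $\ell$, and divide each into $N$ equal arcs. For each arc, attach a $1$-cell between its endpoints and a $2$-cell along the arc and this $1$-cell. Their shadows have diameter at most $\ell/N$. Attach one more $2$-cell along the polygon formed by the $N$ new $1$-cells. Its shadow consists of the $N$ division points, any two of which are at most $(N-1)/2$ arcs apart. For $N=\infty$, attach discs directly along the loops, with shadows of diameter at most $\ell/2$. In either case $\pi_1(\M)$ is killed, so the $1$-skeleton is null-homotopic. Lemma~\ref{lem:from-ext} gives $J_1\le\ell/N$ and $J_2\le(\ell-\ell/N)/2$. The inequality just proved forces equality in both.
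\end{proof}

\section{Application to $SO(3)$}

We measure the distance between two rotations by their relative angle, and write $\Rot(u,\theta)$ for the rotation by $\theta\in[0,\pi]$ about the unit vector $u$. Then $SO(3)$ is a round projective space whose lines are non-contractible loops of length $2\pi$. Here $d=3$, $k=1$ and $\ell=2\pi$. All encoders below have positive margin.

\paragraph{Jumps of $120^\circ$ are necessary:}
For every embedding in $\R^n$ and every encoder with margin $\tau$,
\[
\HH^{n-2}(D_{2\pi/3})\ge\sigma_{n-2}\,\tau^{n-2}.
\]
If the left side is finite, then $\HH^{n-1}(D_{2\pi/3})=0$. Theorems~\ref{thm:jumps} and~\ref{thm:tradeoff} then apply with $r_1=r_2=2\pi/3$.

\paragraph{Jumps of $120^\circ$ are sufficient:}
We use equilateral triples on closed geodesics, which also govern the filling radius of projective space \citep{katz}. Let $Q(\Rot(u,\theta))$ be $I$ if $\theta\le\pi/3$, and $\Rot(u,2\pi/3)$ otherwise, with either sign of $u$ when $\theta=\pi$. With $g_0$ and $\chi$ as in the proof of Lemma~\ref{lem:from-ext}, put
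\[
\psi:=g_0\ \text{ on }\{\chi\le\tfrac13\},\qquad
\psi:=Q\circ g_0\ \text{ on }\{\tfrac13<\chi\le\tfrac23\},\qquad
\psi:=I\ \text{ elsewhere}.
\]
If $\chi(x)\le1/3$, all limit values of $\psi$ at $x$ lie within $\pi/3$ of $g_0(x)$. If $1/3<\chi(x)\le2/3$ and $g_0(x)=\Rot(u,\theta)$, they lie in $\{I,\Rot(\pm u,2\pi/3)\}$, which has diameter $2\pi/3$. Elsewhere $\psi$ is locally constant. So $\omega\le2\pi/3$ on all of $\X$.

\paragraph{Basis:}
The Gram--Schmidt map $\R^3\times\R^3\to SO(3)$ is the one candidate accepted by \citet{dehaan}. It is an encoder for the embedding by the first two columns. It is smooth outside the set of linearly dependent pairs, which has codimension two, and by Theorem~\ref{thm:universal} this is optimal. Since $J_1=0$, Theorem~\ref{thm:tradeoff} gives $J_2=\pi$. Any encoder that reduces these jumps to $\pi-\alpha$ must jump by at least $2\alpha$ in codimension one.

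\paragraph{Rotation matrices:}
Embed $SO(3)$ in $\R^{3\times3}$ with the Frobenius norm, so that $m=7$ and $q=5$. The induced metric is that of a projective space of radius $2\sqrt2$, in which a projective plane has area $16\pi$. The plane of half-turns is a cut, since its complement is an open ball. Conversely, a cut meets every projective line. By Crofton's formula, the area of a $2$-rectifiable set is $16\pi$ times its mean number of intersections with a uniformly random line. Hence $\cut(SO(3))=16\pi$. As $\sigma_5=\pi^3$, Theorem~\ref{thm:main} gives
\[
A(\tau)=(16\pi^4+o(1))\,\tau^5,
\]
whereas the linking inequality gives only order $\tau^7$.

The same lower bound holds for $\HH^7(D_{2\pi/3})$ alone. Suppose that this measure is finite. If a projective line were null-homotopic in $\X\setminus D_{2\pi/3}$, the $1$-skeleton would be too, since the line generates $\pi_1(SO(3))$. This is excluded by Lemma~\ref{lem:to-ext} and Theorem~\ref{thm:tradeoff}. So the set $E$ obtained from $D_{2\pi/3}$ by Lemmas~\ref{lem:tame} and~\ref{lem:slice} meets every line, and has area at least $16\pi$. The bound follows as in the proof of Theorem~\ref{thm:main}.

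\section{Conclusions and future work}

The discontinuity of a homeomorphic encoder has a cost that can be read off from the intrinsic geometry of the manifold. To leading order in the margin, its least measure is set by the smallest cut. Its jumps are set by the diameters of the cells needed to contract the manifold. For $SO(3)$ both quantities are explicit.

Theorem~\ref{thm:main} is asymptotic and does not cover hypersurfaces. We have found $A(\tau)$ at a fixed margin only for spheres. Theorem~\ref{thm:jumps} reduces the question of jump sizes to the geometry of $\M$, but we have not computed the whole feasible region, even for $SO(3)$. It also remains to be seen whether trained encoders come close to these bounds.

\begin{thebibliography}{99}

\bibitem[Adams et~al.(2023)]{adams23}
Adams, H., Bush, J., Clause, N., et~al. (2023). Gromov--Hausdorff distances, Borsuk--Ulam theorems, and Vietoris--Rips complexes. arXiv:2301.00246.

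\bibitem[Adams et~al.(2025)]{adams25}
Adams, H., Frick, F., Harrison, M., Sadovek, N., and Superdock, M. (2025). Quantifying discontinuity. arXiv:2511.07636.

\bibitem[Andreotti and Frankel(1959)]{af}
Andreotti, A. and Frankel, T. (1959). The Lefschetz theorem on hyperplane sections. \emph{Ann. of Math.}, 69.

\bibitem[Bombieri and Simon(1983)]{bombieri}
Bombieri, E. and Simon, L. (1983). On the Gehring link problem. In \emph{Seminar on Minimal Submanifolds}, Ann. of Math. Stud. 103.

\bibitem[Borsuk(1937)]{borsuk}
Borsuk, K. (1937). Un th\'eor\`eme sur les prolongements des transformations. \emph{Fund. Math.}, 29.

\bibitem[Cantarella et~al.(2006)]{cantarella}
Cantarella, J., Fu, J.~H.~G., Kusner, R., Sullivan, J.~M., and Wrinkle, N.~C. (2006). Criticality for the Gehring link problem. \emph{Geom. Topol.}, 10.

\bibitem[de~Haan and Falorsi(2018)]{dehaan}
de~Haan, P. and Falorsi, L. (2018). Topological constraints on homeomorphic auto-encoding. arXiv:1812.10783.

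\bibitem[Dubins and Schwarz(1981)]{dubins}
Dubins, L. and Schwarz, G. (1981). Equidiscontinuity of Borsuk--Ulam functions. \emph{Pacific J. Math.}, 95.

\bibitem[Eilenberg(1936)]{eilenberg}
Eilenberg, S. (1936). Un th\'eor\`eme de dualit\'e. \emph{Fund. Math.}, 26.

\bibitem[Falorsi et~al.(2018)]{falorsi}
Falorsi, L., de~Haan, P., Davidson, T.~R., De~Cao, N., Weiler, M., Forr\'e, P., and Cohen, T.~S. (2018). Explorations in homeomorphic variational auto-encoding. arXiv:1807.04689.

\bibitem[Federer(1969)]{federer}
Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

\bibitem[Federer and Fleming(1960)]{ff}
Federer, H. and Fleming, W.~H. (1960). Normal and integral currents. \emph{Ann. of Math.}, 72.

\bibitem[Gage(1980)]{gage}
Gage, M.~E. (1980). A proof of Gehring's linked spheres conjecture. \emph{Duke Math. J.}, 47.

\bibitem[Gehring(1974)]{gehring}
Gehring, F.~W. (1974). The Hausdorff measure of sets which link in Euclidean space. In \emph{Contributions to Analysis}. Academic Press.

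\bibitem[Gromov(1983)]{gromov}
Gromov, M. (1983). Filling Riemannian manifolds. \emph{J. Differential Geom.}, 18.

\bibitem[Hardt and Lin(1987)]{hardt}
Hardt, R. and Lin, F.-H. (1987). Mappings minimizing the $L^p$ norm of the gradient. \emph{Comm. Pure Appl. Math.}, 40.

\bibitem[Katz(1983)]{katz}
Katz, M. (1983). The filling radius of two-point homogeneous spaces. \emph{J. Differential Geom.}, 18.

\bibitem[Kvalheim and Sontag(2023)]{kvalheim}
Kvalheim, M.~D. and Sontag, E.~D. (2023). Why should autoencoders work? arXiv:2310.02250.

\bibitem[Li and Yau(1982)]{liyau}
Li, P. and Yau, S.-T. (1982). A new conformal invariant and its applications to the Willmore conjecture and the first eigenvalue of compact surfaces. \emph{Invent. Math.}, 69.

\bibitem[Mattila(1995)]{mattila}
Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem[Virk(2020)]{virk}
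Virk, \v{Z}. (2020). 1-dimensional intrinsic persistence of geodesic spaces. \emph{J. Topol. Anal.}, 12.

\bibitem[Xiang and Li(2020)]{xiang}
Xiang, S. and Li, H. (2020). Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234.

\bibitem[Zhou et~al.(2019)]{zhou}
Zhou, Y., Barnes, C., Lu, J., Yang, J., and Li, H. (2019). On the continuity of rotation representations in neural networks. In \emph{CVPR}.

\end{thebibliography}

\end{document}
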